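\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{res}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

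\title{Bisparse Blind Deconvolution in Polynomial Time\\
from a Near-Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisparse blind deconvolution asks for an $s$-sparse filter $h\in\C^\mu$ and a $\sigma$-sparse message $b\in\C^n$, given the single convolution $h*(Qb)$. The problem has about $s+\sigma$ degrees of freedom. The known global guarantees for efficient algorithms nevertheless need $\mu\gtrsim s\sigma$, unless supports are known or the signals have dominant entries. We close this gap for the nested encoders $Q=UA$ of Flinth, Roth and Wunder, with $U$ complex Gaussian. A polynomial-time algorithm recovers each fixed pair $(h,b)$ from $(s+\sigma)\polylog(\mu,n)$ measurements, as long as the energy of $h$ does not lie almost entirely on $\sigma\polylog(\mu,n)$ frequencies. The recovery is stable under white noise, and a condition of this type is needed for stability even when $h$ is known. If $\mu$ is prime and the taps of $h$ are bounded integers, no spectral condition is needed at all. The main idea is to read the Fourier magnitudes of the output as a phase retrieval problem with unknown gains.
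\end{abstract}

\section{Introduction}

Suppose that we observe the circular convolution $y=h*(Qb)$, where $Q\in\C^{\mu,n}$ is known, $h\in\C^\mu$ is $s$-sparse and $b\in\C^n$ is $\sigma$-sparse. Neither support is known. In wireless communication, $h$ is a channel with few paths, $b$ is a message and $Q$ is an encoder. The pair can be determined only up to scaling, so the object to be recovered is the tensor $h\otimes b$. How large must $\mu$ be for an efficient algorithm to succeed?

The answer has to depend on the filter, since a filter that passes very few frequencies erases the message. We measure this effect as follows.

\begin{definition}
Let $h\neq0$, and let $a_{(1)}\geq\dots\geq a_{(\mu)}$ be the squared moduli of its discrete Fourier coefficients. The \emph{spectral tail} of $h$ of order $k$ is
\[
 \theta_k(h)=\Big(\sum_{j>k}a_{(j)}\Big/\sum_{j}a_{(j)}\Big)^{1/2}.
\]
In particular, $\theta_k(h)=0$ for $k\geq\mu$.
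\end{definition}

Thus $\theta_k(h)^2$ is the fraction of the energy that remains when the $k$ strongest frequencies are deleted. A lower bound on it is much weaker than the customary spectral flatness assumption, because it allows peaks of maximal order.

\subsection{Nested encoders}

Flinth, Roth and Wunder \cite{FRW} study encoders of the form $Q=UA$. The matrix $A\in\C^{m,n}$ has the restricted isometry property and compresses the message, so that $m$ can be of order $\sigma\log(en/\sigma)$. The random matrix $U\in\C^{\mu,m}$ spreads the result. They show that hierarchical hard thresholding pursuit (HiHTP) recovers $h\otimes b$ from $s\sigma\polylog(\mu,n)$ measurements. They also point out that one would hope for $s+\sigma$, and that no feasible algorithm was known to beat $s\sigma$ without further assumptions on the signals.

In \cite{FRW}, the factorization $Q=UA$ serves to save randomness and to improve a logarithm. We show that, with a different decoder, it turns the product $s\sigma$ into a sum. The encoder is left as it is, and no training sequence is added.

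\subsection{The main result}

Here is a simplified form of our theorem. We write $\Lambda=\log(\mu m/\eta)$, where $\eta$ is the admissible probability of failure.

\begin{res}
Let $Q=UA$, where $U$ is complex Gaussian and $A$ is a restricted isometry with $m\asymp\sigma\log(en/\sigma)$ rows. Fix an $s$-sparse $h$ and a $\sigma$-sparse $b$. If
\[
 \mu\,\theta_k(h)^2\gtrsim s\Lambda^5,\qquad\text{where } k\asymp\sigma\log(en/\sigma)\Lambda^3,
\]
then a polynomial-time algorithm recovers $h\otimes b$ from $h*(Qb)$ with probability at least $1-\eta$.
\end{res}

Nothing is assumed about the locations of the non-zero entries, and neither vector needs a dominant entry.

\begin{remark}\label{rem:examples}
Put $\phi=\norm{\hat h}_\infty^2/\norm h^2$. Then $\theta_k(h)^2\geq1-\phi k/\mu$, so $\mu\gtrsim s\Lambda^5+\phi k$ suffices. If the taps have arbitrary positions and moduli but independent random signs or phases, Hoeffding's inequality gives $\phi\lesssim\Lambda$ with high probability. Hence $(s+\sigma)\polylog(\mu,n)$ measurements are enough. The same rate holds for $s$ equal taps at random positions. There $\phi=s$, but only the zero frequency is large. Finally, $\phi\leq s$ always holds, so no filter needs more than $s\sigma\polylog(\mu,n)$ measurements.
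\end{remark}

The result has two restrictions, and Proposition~\ref{prop:lower} explains both. First, it concerns each fixed pair. If $s\geq2$ divides $\mu$ and $\mu<s\sigma$, no encoder works for all pairs simultaneously, even among filters with perfectly flat spectra. Second, it involves the spectral tail. A small tail forces a large noise amplification even on a receiver that knows $h$ and the support of $b$.

\subsection{Extensions}

For prime $\mu$, we recover every filter with bounded integer taps from $(s+\sigma)\polylog(\mu,n)$ noiseless measurements, whatever its spectrum (Theorem~\ref{th:integer}). The additive rate also carries over to the deconvolution and demixing model of \cite{FRW}.

For a fully Gaussian encoder, that is $A=\id$, our theorem gives the rate $s+\min(n,\sigma^2)$ up to logarithms, under the corresponding tail condition. This improves on $s\sigma$ when $s\gg\sigma$. We do not reach $s+\sigma$ for that ensemble.

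\subsection{Outline of the paper}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:results} contains the model, the algorithm and the precise statements. The main theorem is proved in Section~\ref{sec:proof}, and the theorem on integer taps in Section~\ref{sec:integer}. We have not tried to optimize the powers of $\Lambda$.

\paragraph{Notation}
We write $[\mu]=\Z/\mu\Z$, $\omega=e^{2\pi\mathrm i/\mu}$ and $\hat v(j)=\sum_l\omega^{-jl}v(l)$, so that $\norm{\hat v}^2=\mu\norm v^2$. The map $v\mapsto(\hat v(j))_{j\in\Omega}$ is denoted by $F_\Omega$. We identify $h\otimes c$ with the matrix $hc^T$. The norm $\norm\cdot$ is the Euclidean or Frobenius norm, and $\norm\cdot_{2\to2}$ is the operator norm. The constant $\delta_q(\Phi)$ is the maximum of $\abs{\norm{\Phi v}^2-1}$ over $q$-sparse unit vectors $v$. For unit vectors, $\dist(c',c)=\norm{c-(c'^*c)c'}$ is the sine of their angle. Running times count arithmetic operations. Logarithms, rounding and singular value decompositions are treated as primitives of polynomial cost.

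\section{Literature Review}\label{sec:lit}

Recovery methods either work with the tensor $h\otimes b$ or with its two factors. We discuss the two families in turn.

\paragraph{Lifted approaches}
Ahmed, Recht and Romberg \cite{ARR} proved an additive rate for nuclear norm minimization when both signals lie in known subspaces and the filter is spectrally flat. Sparsity-promoting programs \cite{LS,Fl} and HiHTP \cite{FRW} exploit sparsity at a multiplicative rate.

The result closest to ours is due to Ahmed and Demanet \cite{AD}. They recover a sparse, spectrally flat filter of unknown support at an additive rate. For this they need polylogarithmically many convolutions of the same filter with inputs from independent Gaussian subspaces. For a single input, they note that $\ell_1$-minimization gives only the product of sparsity and subspace dimension. The case $r=m$ of Theorem~\ref{th:main} gives the additive rate from one input.

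Bahmani and Romberg \cite{BR} showed that nested measurements allow sparse low-rank matrices to be recovered in two stages. We undo $A$ in the same way. In our model, however, only the message is compressed. The filter remains a sparse vector whose ambient dimension equals the number of measurements, so the first stage cannot be solved by low-rank recovery alone.

\paragraph{Direct approaches}
For known subspaces and flat filters, non-convex methods attain additive rates; see \cite{LLSW} and the recent work \cite{PE}. For unknown supports, sparse power factorization \cite{LWB} attains an additive rate under Gaussian measurements if the signals have dominant entries. Geppert, Krahmer and St\"oger \cite{GKS} trade this peakiness against additional measurements. Lee, Li, Junge and Bresler \cite{LLJB} treat convolutions with two Gaussian dictionaries. Their algorithmic guarantee needs peakiness, flatness, and a projection that they can only approximate in practice.

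Our algorithm is direct, and several of its parts are borrowed. Spectral initialization followed by alternating minimization on fresh samples comes from phase retrieval \cite{NJS}. Non-linear preprocessing of the magnitudes is studied in \cite{LL,MM}, and coordinate selection from the diagonal is used in \cite{CLM}. We solve sparse regressions by iterative hard thresholding \cite{BD}. Random shifting and rounding as a means of reusing randomness goes back to Saks and Zhou \cite{SZ}.

\paragraph{Conclusion}
To our knowledge, every earlier global guarantee for an efficient algorithm at an additive rate needs a known subspace for the filter, dominant entries, or several convolutions. We need none of these, and we weaken flatness to a bound on the spectral tail.

\section{Bisparse blind deconvolution from Fourier magnitudes}\label{sec:results}

It is convenient to treat $c=Ab$ as the unknown, and to allow it to be sparse itself.

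\begin{assumption}\label{ass}
Let $\mu\geq2$ and $1\leq r\leq m$. The vectors $h\in\C^\mu$ and $c\in\C^m$ are fixed and non-zero, $h$ is $s$-sparse and $c$ is $r$-sparse. We observe
\[
 y=h*(Uc)+e.
\]
The entries of $U\in\C^{\mu,m}$ are $\CN(0,1/\mu)$, those of $e$ are $\CN(0,\nu^2/\mu)$ with $\nu\geq0$, and all are independent. We put $X=h\otimes c$.
\end{assumption}

The nested encoder corresponds to $r=m$. The fully Gaussian encoder corresponds to $m=n$ and $r=\sigma$. Moving a scalar from $c$ to $h$, we take $\norm c=1$. In the Fourier domain the observations are
\begin{equation}\label{eq:fourier}
 Y_j=H_jx_j+\hat e(j),\qquad H_j=\hat h(j),\quad x_j=g_j^*c,\qquad j\in[\mu].
\end{equation}
Here the $g_j\sim\CN(0,\id_m)$ are known, and all $g_j$ and $\hat e(j)\sim\CN(0,\nu^2)$ are independent.

Without noise, $\abs{Y_j}=\abs{H_j}\abs{g_j^*c}$. These are phaseless measurements of $c$ with unknown gains. Whatever the gains are, an increasing function of $\abs{Y_j}$ is non-negatively correlated with $\abs{g_j^*c}^2$. We can therefore estimate $c$ before knowing anything about the support of $h$. This avoids the sparse principal component problem that is responsible for the peakiness assumptions in \cite{LWB,GKS}.

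\subsection{The algorithm}

The inputs are $y,U,s,r$, a failure probability $\eta\in(0,\frac12]$ and a lower bound $\theta>0$ for the spectral tail. With a large absolute constant $C$, set
\begin{equation}\label{eq:param}
\begin{gathered}
 P=\frac{\mu m}{\eta},\qquad \Lambda=\log P,\qquad k=\lceil C\Lambda^3\min(m,r^2)\rceil,\qquad t=\frac{\mu\theta^2}{k},\\
 R=\lceil32\log_2P\rceil,\qquad p=\frac1{4R+2}.
\end{gathered}
\end{equation}
We first divide $y$ by the power of two in $(\norm y/4,\norm y/2]$, and we multiply all outputs by it at the end. We then split the frequencies into batches. Independently, each $j$ is put into $\Omega_0$ with probability $\frac12$, and into each of $\Omega_1,\dots,\Omega_{2R+1}$ with probability $p$.

Iterative hard thresholding (IHT) with matrix $\Phi$, data $f$ and sparsity $q$ starts from $v_0=0$. It obtains $v_{l+1}$ by keeping the $q$ largest entries of $v_l+\Phi^*(f-\Phi v_l)$.

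\paragraph{Initialization.} Form the matrix
\[
 \Psi=\sum_{j\in\Omega_0}f_j\,(g_jg_j^*-\id),\qquad f_j=\min\big\{\log(1+\abs{Y_j}^2/t),\,7\Lambda\big\}.
\]
If $m\leq r^2$, let $J$ contain all coordinates. Otherwise, let $J$ index the $r$ largest diagonal entries of $\Psi$. Let $\Psi_J$ be $\Psi$ with the entries outside $J\times J$ set to zero. Return a unit eigenvector $c_0$ for the largest eigenvalue of $\Psi_J$.

\paragraph{Filter step.} Given a unit vector $c'$ and a batch $\Omega$, let $z_j=g_j^*c'$, $\Omega'=\{j\in\Omega:\abs{z_j}\geq1\}$ and $p'=p\exp(-1)$. Run IHT with sparsity $s$, matrix $(p'\mu)^{-1/2}F_{\Omega'}$ and data $(p'\mu)^{-1/2}(Y_j/z_j)_{j\in\Omega'}$. Return the result $h'$.

\paragraph{Message step.} Given an $s$-sparse $h'$ with Fourier coefficients $H'_j$ and a batch $\Omega$, let
\[
 w_j=\frac1{\max(t,\abs{H'_j}^2)},\qquad D=\sum_{j\in\Omega}w_j\abs{H'_j}^2.
\]
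Run IHT with sparsity $r$, matrix rows $\sqrt{w_j/D}\,H'_jg_j^*$ and data $\sqrt{w_j/D}\,Y_j$, for $j\in\Omega$. Return the normalized result. If a division by zero occurs, return any unit vector.

\paragraph{Refinement.} The procedure $\textsc{Refine}(c',\varepsilon)$ starts from $c'$. It performs $R$ rounds of a filter step and a message step, followed by a last filter step. It uses the batches $\Omega_1,\dots,\Omega_{2R+1}$ in this order, and $L=\lceil\log_2(P/\varepsilon)\rceil$ iterations in each call of IHT. It returns the tensor product of the last filter and the last message.

\medskip
Let $\varepsilon_0$ be the largest power of two not exceeding $P^{-30}$. Our first estimate is $X_0=\textsc{Refine}(c_0,\varepsilon_0/2)$. For noiseless data, further estimates $X_1,X_2,\dots$ are computed from the same measurements by the procedure of Section~\ref{sec:reuse}.

\begin{theorem}\label{th:main}
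There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, define $\Lambda$ and $k$ by \eqref{eq:param}, and suppose that
\begin{equation}\label{eq:cond}
 \theta\leq\theta_k(h),\qquad \mu\theta^2\geq Cs\Lambda^5,\qquad \nu\leq\tfrac18\theta\norm X.
\end{equation}
Then the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] The first estimate satisfies
\[
 \norm{X_0-X}\leq C\Lambda\sqrt{\frac{s+r}{\mu}}\;\frac\nu\theta+\eta\norm X.
\]
\item[(ii)] If $\nu=0$, then $\norm{X_\ell-X}\leq2^{-\ell}\norm X$ for all $\ell\geq0$ simultaneously.
\end{enumerate}
The estimate $X_\ell$ is computed in time polynomial in $\mu$, $m$ and $\ell$.
\end{theorem}

The number of measurements in (ii) does not depend on the desired accuracy. For $\nu=0$ one may always choose $\theta^2=Cs\Lambda^5/\mu$, so no information about the spectrum of $h$ has to be supplied.

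\begin{cor}\label{cor:nested}
Let $Q=UA$ with $\delta_{3\sigma}(A)\leq\frac14$, and let $b\neq0$ be $\sigma$-sparse. Suppose that the hypotheses of Theorem~\ref{th:main} hold for $c=Ab$ and $r=m$. Then its conclusions hold for estimates of $h\otimes b$, up to an absolute factor in the error bounds.
\end{cor}

\begin{proof}
Row $l$ of $X$ is $A(h(l)b)$, and $\norm X\asymp\norm{h\otimes b}$. Apply $L$ iterations of IHT with matrix $A$ and sparsity $\sigma$ to each row of $X_\ell$. By Lemma~\ref{lem:iht} below, the result is within $2^{-L}\norm{h\otimes b}+6\norm{X_\ell-X}$ of $h\otimes b$. Take $L=\ell+\lceil\log_2(1/\eta)\rceil$.
\end{proof}

Such matrices $A$ exist with $m\asymp\sigma\log(en/\sigma)$ \cite[Chapter 9]{FR}. This gives the Main Result.

\subsection{What cannot be improved}

Part (i) below is an ambiguity of the general kind studied in \cite{CM}. Part (ii) rests on the classical minimax property of least squares.

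\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(i)] Let $Q\in\C^{\mu,n}$ be arbitrary and $\sigma\leq n$. Suppose that $s\geq2$ divides $\mu$ and that $\mu<s\sigma$. Then there are a $\sigma$-sparse $b\neq0$ and non-proportional $s$-sparse filters $h,h'$ with $\abs{\hat h}\equiv\abs{\hat h'}\equiv1$ and $h*(Qb)=h'*(Qb)$.
\item[(ii)] Let $y=h*(UAb)+e$ as in Assumption~\ref{ass}, with $\nu>0$ and $\delta_\sigma(A)\leq\frac14$. Fix a set $J$ of $\sigma$ coordinates. Every estimator $\tilde b$, even one that knows $h$ and $J$, satisfies
\[
 \E_U\sup_{\supp b\subseteq J}\E_e\norm{h\otimes\tilde b-h\otimes b}^2\geq\frac{\sigma}{5\mu}\cdot\frac{\nu^2}{\theta_{\lfloor\sigma/2\rfloor}(h)^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $v$ equal $1/s$ at the multiples of $\mu/s$ and zero elsewhere. Then $\hat v$ is the indicator of the multiples of $s$. There are $\mu/s<\sigma$ of these, so for some $\sigma$-sparse $b\neq0$ the vector $\widehat{Qb}$ vanishes on all of them. Let $h$ be the unit impulse at $0$, and let $h'=h-2v$.

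(ii) Let $G$ have rows $g_j^*$, and put $B=\diag(H)GA_J$, where $A_J$ consists of the columns indexed by $J$. Given $U$, the minimax risk for $b$ is $\nu^2\tr(B^*B)^{-1}$, or infinite if $B^*B$ is singular. Let $q=\lfloor\sigma/2\rfloor$, and let $B'$ be $B$ without the rows of the $q$ strongest frequencies. The deleted rows vanish on a subspace of dimension $\sigma-q$. Hence the $\sigma-q$ smallest eigenvalues of $B^*B$ sum to at most $\norm{B'}^2$, and $\tr(B^*B)^{-1}\geq\sigma^2/(4\norm{B'}^2)$. Since $\E\norm{B'}^2\leq\frac54\sigma\mu\,\theta_q(h)^2\norm h^2$, Jensen's inequality finishes the proof.
\end{proof}

By (i), the rate $s\sigma$ of \cite{FRW} cannot in general be improved by a uniform guarantee, even one restricted to rank-one tensors.

In (ii) the tail has order $\lfloor\sigma/2\rfloor$, while Corollary~\ref{cor:nested} uses the polylogarithmically larger order $k$. The two statements compare as follows. Suppose that a receiver who knows $h$ can estimate messages with $2k$ entries with mean squared error at most $Kk\nu^2/\mu$, in the sense of (ii). Then $\theta_k(h)^2\geq2/(5K)$. Our blind decoder therefore succeeds for $\sigma$-sparse messages as soon as $\mu\gtrsim Ks\Lambda^5$.

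\subsection{Filters with integer taps}

For quantized filters of prime length, the tail condition can be dropped.

\begin{theorem}\label{th:integer}
There is an absolute constant $C'$ with the following property. Let $\mu$ be an odd prime, and fix non-zero vectors $h\in(\Z+\mathrm i\Z)^\mu$ and $c\in\C^m$. Let $U$ be as in Assumption~\ref{ass} and $\Lambda$ as in \eqref{eq:param}. If
\[
 \mu\geq C'\big(\norm h^2\Lambda+m\Lambda^3\big),
\]
then a polynomial-time algorithm computes $h\otimes c$ from $h*(Uc)$ with probability at least $1-\eta$.
\end{theorem}

For example, with a nested encoder, any given filter with $s$ taps from $\{\pm1,\pm\mathrm i\}$ is recovered when $\mu\gtrsim s\Lambda+\sigma\log(en/\sigma)\Lambda^3$. This includes narrowband filters such as $s$ consecutive ones.

\subsection{Deconvolution and demixing}

In the multi-user model of \cite{FRW}, one observes $y_q=\sum_{i=1}^N\mathsf D_{q,i}\,h^i*(Q_ib^i)$ for $q=1,\dots,M$, and at most $S$ users are active. Suppose that $\delta_{2S}(\mathsf D)\leq\frac14$, which is possible with $M\asymp S\log(eN/S)$. At each time index, the $M$ observations are the image under $\mathsf D$ of an $S$-sparse vector. Basis pursuit recovers this vector exactly \cite[Chapter 6]{FR}, and so yields all individual convolutions.

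We then apply Corollary~\ref{cor:nested} to each active user, with $\eta/S$ in place of $\eta$. If the active filters have spectral tails bounded below, $S(s+\sigma)\polylog(\mu,n,N)$ scalar measurements suffice in total. The guarantee in \cite{FRW} needs $Ss\sigma\polylog(\mu,n,N)$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

After some preparation, the proof has three steps. We first show that the initialization is within a constant angle of $c$. We then show that each round of the refinement halves the error, down to the noise level. Finally, we show how to continue indefinitely without new measurements.

\subsection{Preliminaries}

Constants hidden in $\lesssim$ and $O(\cdot)$ are absolute and independent of $C$, which is chosen last. As $P\geq\mu\geq C$, we may assume that $P$ exceeds any given constant. We call an event \emph{likely} if its complement has probability $O(P^{-10})$. Note that $p\asymp1/\Lambda$. We use three standard facts.

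\paragraph{(F1) Bernstein's inequality} \cite[Chapter 7]{FR}.
Let $\xi_j$ be independent complex random variables with $\E\abs{\xi_j}^q\leq q!\,K^{q-2}\tau_j^2$ for all integers $q\geq2$. With probability at least $1-4\exp(-u)$,
\[
 \Big|\sum_j(\xi_j-\E\xi_j)\Big|\lesssim\sqrt u\,\norm\tau+uK.
\]
In particular, suppose that $\xi_j$ is a product of two centred Gaussians, possibly dependent, whose standard deviations have product at most $\tau_j$. Then the bound holds with $K=\norm\tau_\infty$.

\paragraph{(F2) Nets.}
The operator norm of a Hermitian $q\times q$ matrix is at most twice the largest modulus of its quadratic form on a fixed $\frac14$-net of the sphere. The net can be chosen with at most $81^q$ points. Let $\lambda_j\in[0,1]$ be fixed weights whose sum $D$ is at least a large constant times $r\Lambda$. By (F1) and a union bound over nets and supports, it is likely that the matrix with rows $\sqrt{\lambda_j/D}\,g_j^*$ has $\delta_{3r}\leq\frac14$.

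\paragraph{(F3) Partial Fourier matrices.}
Let $\Omega$ contain each frequency independently with probability $q$, where $q\mu$ is at least a large constant times $s\Lambda^4$. Then it is likely that $\delta_{3s}((q\mu)^{-1/2}F_\Omega)\leq\frac14$. The bound in expectation is in \cite[Section 3]{RV}. The tail bound follows from Talagrand's inequality for empirical processes, because both the summands and the variance are bounded by $3s/(q\mu)$; see also \cite[Chapter 12]{FR}. By \eqref{eq:cond}, this fact applies with $q=p$ and $q=p'$.

\medskip
We also recall the usual analysis of IHT.

\begin{lem}\label{lem:iht}
Let $\delta_{3q}(\Phi)\leq\frac14$, and let $f=\Phi v+\xi$ with $v$ being $q$-sparse. Then
\[
 \norm{v_L-v}\leq2^{-L}\norm v+6\min\big\{\sqrt q\,\norm{\Phi^*\xi}_\infty,\ \norm\xi\big\}.
\]
\end{lem}

\begin{proof}
Let $u=v_l+\Phi^*(f-\Phi v_l)$ and $I=\supp v\cup\supp v_{l+1}$. Since $v_{l+1}$ is a best $q$-sparse approximation of $u$, we have $\norm{v_{l+1}-u_I}\leq\norm{v-u_I}$. Therefore
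\[
 \norm{v_{l+1}-v}\leq2\norm{(u-v)_I}\leq\tfrac12\norm{v_l-v}+2\norm{(\Phi^*\xi)_I}.
\]
The last norm is at most $\sqrt{2q}\norm{\Phi^*\xi}_\infty$ and at most $\sqrt{5/4}\norm\xi$. Summing a geometric series gives the claim.
\end{proof}

We next deal with the rescaling of $y$. Put $a_j=\abs{H_j}^2$, so that $a_j\leq s\norm h^2$ and $\sum_ja_j=\mu\norm h^2$. The $Y_j$ are independent and $\CN(0,a_j+\nu^2)$. Since $\nu\leq\norm X$ and $\mu\geq Cs\Lambda$, (F1) shows that $\frac12\norm X\leq\norm y\leq2\norm X$ is likely. In that case the rescaled tensor has norm in $[1,8)$.

Only three powers of two bring $\norm X$ into this interval. By a union bound, it suffices to analyse the algorithm for each of these deterministic scalings. From now on we may thus assume
\begin{equation}\label{eq:norm}
 \norm c=1,\qquad1\leq\norm h\leq8,\qquad\nu\leq\theta.
\end{equation}
Condition \eqref{eq:cond} implies $k<\mu$ and $\mu\theta^2\geq1$. In particular, $t\geq1/\mu$ and $1/\theta\leq\sqrt P$.

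The spectral tail enters the proof only through the following lemma.

\begin{lem}\label{lem:mass}
The numbers $d_j=\min(1,a_j/t)$ satisfy $\sum_jd_j\geq k$.
\end{lem}

\begin{proof}
If $k$ of the $a_j$ are at least $t$, this is clear. Otherwise, all $a_j$ outside the $k$ largest are smaller than $t$, and their sum is at least $\mu\theta^2\norm h^2\geq kt$.
\end{proof}

By Chernoff's inequality, it is then likely that $\sum_{j\in\Omega_0}d_j\geq k/4$. For each $i\geq1$, it is also likely that $\sum_{j\in\Omega_i}d_j\geq pk/2$.

\subsection{The initialization}

The next statement does not use the sparsity of $h$. We allow a general $t$ for later use.

\begin{proposition}\label{prop:init}
Consider the model \eqref{eq:fourier} with an $r$-sparse unit vector $c$, and let $k$ be as in \eqref{eq:param}. Let $t>0$ satisfy
\[
 \sum_j\min(1,a_j/t)\geq k,\qquad\mu\nu^2\leq kt,\qquad\max_ja_j\leq P^5t.
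\]
Then it is likely that $\dist(c_0,c)\leq\frac12$.
\end{proposition}

\begin{proof}
The hypotheses give $k\leq\mu$, and hence $\nu^2\leq t$. Condition on a partition with $D_0:=\sum_{j\in\Omega_0}d_j\geq k/4$. Frequencies with $a_j+\nu^2=0$ contribute nothing and are ignored. For the others, put $v_j=(a_j+\nu^2)/t$ and $E_j=\abs{Y_j}^2/(a_j+\nu^2)$. Then $E_j$ is a standard exponential variable, and $f_j=\varphi_j(E_j)$ with $\varphi_j(u)=\min\{\log(1+v_ju),7\Lambda\}$.

\emph{The mean.} The component of $g_j$ orthogonal to $c$ is independent of $(x_j,Y_j)$. Hence
\[
 \E f_j(g_jg_j^*-\id)=\beta_jcc^*,\qquad\beta_j=\E f_j(\abs{x_j}^2-1).
\]
Gaussian conditioning gives $\E(\abs{x_j}^2-1\mid Y_j)=\frac{a_j}{a_j+\nu^2}(E_j-1)$. Integration by parts gives $\E\varphi_j(E_j)(E_j-1)=\E E_j\varphi_j'(E_j)$. We have $\varphi_j'\geq0$ almost everywhere. Since $1+2v_j\leq P^7$, we also have $u\varphi_j'(u)\geq v_j/(1+v_j)$ on $[1,2]$. This interval has probability more than $\frac15$, so
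\[
 \beta_j\geq\frac15\cdot\frac{a_j}{a_j+\nu^2}\cdot\frac{v_j}{1+v_j}=\frac{a_j}{5(t+a_j+\nu^2)}\geq\frac{d_j}{15}.
\]
Thus $\E\Psi=\beta cc^*$ with $\beta\geq D_0/15$.

\emph{The fluctuation.} Fix unit vectors $z,z'$ and let $\xi_j=z^*(g_jg_j^*-\id)z'$. We have $f_j\leq7\Lambda\min(1,v_jE_j)$, so $\E f_j^{2q}\leq2(7\Lambda)^{2q}\min(1,v_j)^2$. By the Cauchy--Schwarz inequality, for an absolute constant $K$,
\[
 \E\abs{f_j\xi_j}^q\leq q!\,(K\Lambda)^q\min(1,v_j),\qquad q\geq2.
\]
Moreover, $\sum_{j\in\Omega_0}\min(1,v_j)\leq D_0+\mu\nu^2/t\leq5D_0$. By (F1), with probability at least $1-4\exp(-u)$,
\begin{equation}\label{eq:fluct}
 \abs{z^*(\Psi/\beta-cc^*)z'}\lesssim\Lambda\big(\sqrt{u/D_0}+u/D_0\big).
\end{equation}

If $m\leq r^2$, we apply \eqref{eq:fluct} on a net, with $u\asymp m\Lambda$. Since $D_0\geq C\Lambda^3m/4$, it is likely that $\norm{\Psi/\beta-cc^*}_{2\to2}\lesssim C^{-1/2}$.

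If $m>r^2$, we apply \eqref{eq:fluct} to pairs of coordinate vectors, with $u\asymp\Lambda$. It is then likely that all entries of $\Psi/\beta-cc^*$ have modulus at most some $\zeta\lesssim C^{-1/2}/r$. If an index $i\in\supp c$ is missing from $J$, then $J$ contains an index outside $\supp c$. Comparing the two diagonal entries gives $\abs{c(i)}^2\leq2\zeta$. Hence $\norm{c-c_J}^2\leq2r\zeta$, and
\[
 \norm{\Psi_J/\beta-cc^*}_{2\to2}\leq r\zeta+2\sqrt{2r\zeta}.
\]

In both cases $\norm{\Psi_J/\beta-cc^*}_{2\to2}\leq\frac18$ for large $C$. Consequently,
\[
 \abs{c_0^*c}^2\geq c_0^*\Psi_Jc_0/\beta-\tfrac18\geq c^*\Psi_Jc/\beta-\tfrac18\geq\tfrac34.\qedhere
\]
\end{proof}

Under \eqref{eq:cond} and \eqref{eq:norm}, the hypotheses of the proposition hold. This follows from Lemma~\ref{lem:mass}, from $\nu\leq\theta$, and from $a_j/t\leq64\mu^2$.

\subsection{The alternating steps}

In the next two lemmas, $\Omega$ is one of $\Omega_1,\dots,\Omega_{2R+1}$. We call an input \emph{admissible} if it is a function of the partition, of the pairs $(g_j,\hat e(j))$ in earlier batches, and of auxiliary independent randomness. Conditionally on all of these, the pairs with $j\in\Omega$ keep their original distribution.

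\begin{lem}\label{lem:filter}
Let $c'$ be an admissible unit vector, and put $\alpha=c'^*c$ and $\delta=\dist(c',c)$. It is likely that the filter step returns $h'$ with
\[
 \norm{h'-\alpha h}\lesssim2^{-L}+\Lambda\sqrt{s/\mu}\,(\delta+\nu).
\]
\end{lem}

\begin{proof}
Given the partition and $c'$, the variables $z_j$, $j\in\Omega$, are independent and $\CN(0,1)$. Hence $\Omega'$ contains each frequency independently with probability $p'$. By (F3), it is likely that $\Phi=(p'\mu)^{-1/2}F_{\Omega'}$ has $\delta_{3s}\leq\frac14$. In particular, $\sum_{j\in\Omega'}a_j\lesssim p'\mu$ and $\abs{\Omega'}\lesssim p'\mu$.

Write $c=\alpha c'+c_\perp$, so that $\norm{c_\perp}=\delta$. The data of the step are $\Phi(\alpha h)+\xi$, where
\[
 \xi_j=(p'\mu)^{-1/2}\,\frac{H_jg_j^*c_\perp+\hat e(j)}{z_j}.
\]
Condition also on the $z_j$, which are independent of the numerators. Each entry of $\Phi^*\xi$ is then a centred Gaussian with variance at most
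\[
 (p'\mu)^{-2}\sum_{j\in\Omega'}(a_j\delta^2+\nu^2)\lesssim\frac{\delta^2+\nu^2}{p\mu}.
\]
So it is likely that $\norm{\Phi^*\xi}_\infty\lesssim\sqrt{\Lambda/(p\mu)}\,(\delta+\nu)$. Now apply Lemma~\ref{lem:iht}.
\end{proof}

In the message step, the weights $w_j$ prevent a few strong frequencies from dominating the regression. This is why no bound on the peaks of $\hat h$ is needed.

\begin{lem}\label{lem:message}
Let $(h',\alpha)$ be admissible, with $h'$ being $s$-sparse, and put $\Delta=\norm{h'-\alpha h}$. It is likely that the following holds. If $\frac34\leq\abs\alpha\leq1$ and $\Delta\leq\theta/10$, then the message step returns $c^+$ with
\[
 \dist(c^+,c)\lesssim2^{-L}+\Lambda\sqrt{\frac rk}\,\frac\Delta\theta+\Lambda\sqrt{\frac r\mu}\,\frac\nu\theta.
\]
\end{lem}

\begin{proof}
All sums run over $\Omega$. We condition on the input, and on a partition for which $\sum d_j\geq pk/2$ and the conclusion of (F3) holds for $\Omega$. Put $V_j=\alpha H_j-H'_j$ and $d'_j=w_j\abs{H'_j}^2=\min(1,\abs{H'_j}^2/t)$. Since $\alpha h-h'$ is $2s$-sparse,
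\begin{equation}\label{eq:V}
 \sum w_j\abs{V_j}^2\leq\frac1t\sum\abs{V_j}^2\leq\frac54\,pk\,\frac{\Delta^2}{\theta^2},\qquad\max_j\abs{V_j}^2\leq2s\Delta^2.
\end{equation}
The function $u\mapsto\min(1,u)$ is $1$-Lipschitz, so the triangle inequality gives
\[
 \sqrt D\geq\abs\alpha\sqrt{pk/2}-\tfrac1{10}\sqrt{5pk/4}\geq\sqrt{pk/6}.
\]
In particular, $D\gtrsim Cr\Lambda^2$. By (F2) with weights $d_j'$, it is likely that the matrix $\Phi$ of the step has $\delta_{3r}\leq\frac14$.

We absorb the part of the filter error that is parallel to $H'$ into a scalar. Let
\[
 \gamma=1+\frac1D\sum w_j\overline{H'_j}V_j,\qquad W_j=\alpha H_j-\gamma H'_j=V_j-(\gamma-1)H'_j.
\]
Thus $W$ is the component of $V$ orthogonal to $H'$ in the inner product with weights $w_j$. Together with \eqref{eq:V}, this gives
\begin{equation}\label{eq:W}
 \sum w_j\overline{H'_j}W_j=0,\qquad\sum w_j\abs{W_j}^2\leq9D\frac{\Delta^2}{\theta^2},\qquad\abs{\gamma-1}\leq\frac{3\Delta}\theta\leq\frac3{10}.
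\end{equation}
The data of the step are $\Phi(\gamma c/\alpha)+\xi$, where $\xi_j=\sqrt{w_j/D}\,(W_jx_j/\alpha+\hat e(j))$. Therefore
\[
 D\,(\Phi^*\xi)(i)=\sum g_j(i)\cdot w_j\overline{H'_j}\big(W_jx_j/\alpha+\hat e(j)\big).
\]
Since $\E g_j(i)x_j=c(i)$ for all $j$, the first identity in \eqref{eq:W} shows that this sum has mean zero.

Its terms are products of Gaussians as in (F1), with $\tau_j\lesssim w_j\abs{H'_j}(\abs{W_j}+\nu)$. We have $w_j\abs{H'_j}=\sqrt{w_jd'_j}$, $d'_j\leq1$ and $w_j\leq1/t$. Using \eqref{eq:V} and \eqref{eq:W}, we obtain
\[
 \norm\tau^2\lesssim D\Big(\frac{\Delta^2}{\theta^2}+\frac{\nu^2}t\Big),\qquad
 \Lambda\norm\tau_\infty^2\lesssim\Lambda\Big(\frac{s\Delta^2}t+\frac{\Delta^2}{\theta^2}+\frac{\nu^2}t\Big)\lesssim D\Big(\frac{\Delta^2}{\theta^2}+\frac{\nu^2}t\Big).
\]
The last step uses $\Lambda\leq D$ and $\Lambda s/t\leq p\mu/t=pk/\theta^2$. By (F1), it is likely that
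\[
 \sqrt r\,\norm{\Phi^*\xi}_\infty\lesssim\sqrt{\frac{r\Lambda}D}\Big(\frac\Delta\theta+\frac\nu{\sqrt t}\Big)\lesssim\Lambda\sqrt{\frac rk}\,\frac\Delta\theta+\Lambda\sqrt{\frac r\mu}\,\frac\nu\theta.
\]
Lemma~\ref{lem:iht} now bounds the distance from the IHT output to $\gamma c/\alpha$. This vector has norm between $\frac12$ and $2$, so the claim follows.
\end{proof}

\begin{proposition}\label{prop:refine}
Let $0<\varepsilon\leq1$, and let the unit vector $c'$ be admissible for $\Omega_1$. Put $\chi=\Lambda\theta^{-1}\sqrt{(s+r)/\mu}$. With probability at least $1-P^{-9}$, the inequality $\dist(c',c)\leq\frac12$ implies
\[
 \norm{\textnormal{\textsc{Refine}}(c',\varepsilon)-X}\leq P^{-31}\dist(c',c)+\varepsilon+O(\chi\nu).
\]
\end{proposition}

\begin{proof}
With probability at least $1-P^{-9}$, the two lemmas hold in all $2R+1$ steps. By \eqref{eq:cond}, \eqref{eq:norm} and $\mu>k\geq C\Lambda^3r$, we have
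\[
 \frac\Lambda\theta\sqrt{\frac s\mu}\leq C^{-1/2},\qquad\Lambda\sqrt{\frac rk}\leq1,\qquad\chi\nu\lesssim C^{-1/2},\qquad\frac{2^{-L}}\theta\leq\frac\varepsilon{\sqrt P}.
\]
Suppose that a round starts at distance $\delta\leq\frac12$ from $c$. Then $\abs\alpha\geq\frac34$, and Lemma~\ref{lem:filter} gives
\[
 \Delta/\theta\lesssim\varepsilon/\sqrt P+C^{-1/2}\delta+\chi\nu.
\]
For large $C$ this implies $\Delta\leq\theta/10$. By Lemma~\ref{lem:message}, the round ends at a distance
\[
 \delta^+\leq\delta/2+O(\varepsilon/\sqrt P+\chi\nu)\leq\tfrac12.
\]
By induction, the last message $c''$ is at distance at most $P^{-32}\dist(c',c)+O(\varepsilon/\sqrt P+\chi\nu)$ from $c$. Write $c=\alpha c''+c_\perp$, and let $h''$ be the last filter. Then
\[
 X-h''\otimes c''=h\otimes c_\perp+(\alpha h-h'')\otimes c''.
\]
A last application of Lemma~\ref{lem:filter} proves the claim.
\end{proof}

\subsection{Reusing the measurements}\label{sec:reuse}

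Let now $\nu=0$. We cannot simply run \textsc{Refine} again, since its output depends on all batches. We remove this dependence by rounding to a random grid. Each such restart has a small probability of failure, so we cannot afford infinitely many. We will see that restarts are needed only at polynomially many scales, and that a Gauss--Newton step works at all other scales.

Let $\calC$ be the linear map with $\calC(v\otimes w)_j=\hat v(j)\,g_j^*w$, so that $\calC(X)=Y$. Put $I_h=\supp h$ and $I_c=\supp c$.

For a rank-one matrix $Z$ with unit singular vectors $u_1,u_2$, let
\[
 \calP_Z(W)=W-(\id-u_1u_1^*)W(\id-u_2u_2^*).
\]
This is the orthogonal projection onto the tangent space $\calT(Z)$ of the rank-one matrices at $Z$. If $Z$ and $W$ are supported in a rectangle, so is $\calP_Z(W)$. Let $Z'$ be another rank-one matrix with $\norm{Z'}\geq\frac12$. The sines of the angles between corresponding singular vectors of $Z$ and $Z'$ are at most $\norm{Z-Z'}/\norm{Z'}$. This gives the standard estimates
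\begin{equation}\label{eq:tangent}
 \norm{Z'-\calP_Z(Z')}\leq2\norm{Z-Z'}^2,\qquad\norm{\calP_Z-\calP_{Z'}}_{2\to2}\leq4\norm{Z-Z'}.
\end{equation}

A very crude bound on the local conditioning will be enough.

\begin{lem}\label{lem:local}
With probability at least $1-2P^{-3}$, we have $\norm\calC_{2\to2}\leq P$, and $\norm{\calC(W)}\geq P^{-8}\norm W$ for all $W\in\calT(X)$ supported in $I_h\times I_c$.
\end{lem}

\begin{proof}
We have $\norm\calC_{2\to2}^2\leq\mu\max_j\norm{g_j}^2$, and it is likely that this is at most $P^2$. Except with probability $P^{-3}+O(P^{-10})$, all $x_j$ satisfy $P^{-2}\leq\abs{x_j}\leq P$. Condition on such a vector $x$.

Write $W=v\otimes c+h\otimes w$ with $\supp v\subseteq I_h$, $\supp w\subseteq I_c$ and $c^*w=0$. Let $G$ have rows $g_j^*$, and let $B=\diag(H_j/x_j)$. Then $\calC(W)=\diag(x)(\hat v+BGw)$. Let $\Pi$ project onto the orthogonal complement of $\{\hat v:\supp v\subseteq I_h\}$. It follows that
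\[
 \norm{\calC(W)}\geq P^{-2}\norm{\Pi BGw}.
\]

Let $E=\{j:a_j\geq t/\mu\}$. Lemma~\ref{lem:mass} gives $\abs E\geq k-1$, and we have $\abs{H_j/x_j}\geq P^{-2}$ on $E$. The diagonal entries of $\id-\Pi$ equal $\abs{I_h}/\mu\leq\frac14$. Its principal submatrix on $E$ therefore has at least $\abs E/2$ eigenvalues that are at most $\frac12$. Hence $\Pi B$ has at least $\abs E/2$ singular values that are at least $P^{-2}/2$.

The vectors $w$ range over a space of dimension less than $r$. On this space, $G$ is a standard Gaussian matrix independent of $x$. By unitary invariance, $\norm{\Pi BGw}\geq\frac12P^{-2}\norm{\Gamma w}$, where $\Gamma$ is standard Gaussian with at least $(k-1)/2$ rows. By (F2), it is likely that $\norm{\Gamma w}\geq2\norm w$ for all $w$. Thus $\norm w\leq P^4\norm{\calC(W)}$. Finally,
\[
 P^{-2}\norm v\leq\norm{\calC(v\otimes c)}\leq\norm{\calC(W)}+8P\norm w\leq9P^5\norm{\calC(W)}.
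\]
Therefore $\norm W\leq\norm v+8\norm w\leq P^8\norm{\calC(W)}$.
\end{proof}

Assume the conclusion of the lemma. Let $Z$ have rank one, be supported in $I_h\times I_c$ and satisfy $\norm{Z-X}\leq P^{-10}$. Let $W$ be either $Z-X$ or an element of $\calT(Z)$ supported in $I_h\times I_c$. By \eqref{eq:tangent}, $\norm{W-\calP_X(W)}\leq4P^{-10}\norm W$. Applying the lemma to $\calP_X(W)$, we obtain
\begin{equation}\label{eq:local}
 \norm{\calC(W)}\geq P^{-9}\norm W.
\end{equation}

\paragraph{The halving procedure.}
Draw one number $u$ uniformly from $[0,1]$. Given a matrix $X'$ and a scale $\varepsilon$, the procedure $\textsc{Halve}(X',\varepsilon)$ acts as follows.
\begin{enumerate}
\item Let $I$ and $I'$ index the rows and the columns of $X'$ whose norm exceeds $\varepsilon$. Let $Z$ be a best rank-one approximation of the restriction of $X'$ to $I\times I'$. Let $W$ minimize $\norm{\calC(W)-Y}$ over the elements of $\calT(Z)$ supported in $I\times I'$. Let $Z^+$ be a best rank-one approximation of $W$. Return $Z^+$ if
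\begin{equation}\label{eq:test}
 \norm{Z^+-X'}\leq2\varepsilon\qquad\text{and}\qquad\norm{\calC(Z^+)-Y}\leq P^{-10}\varepsilon.
\end{equation}
\item Otherwise, round the real and imaginary parts of the entries of $X'$ down to the grid $P^6\varepsilon(\Z+u)$. Write a best rank-one approximation of the result as $h'\otimes c'$ with $\norm{c'}=1$. Return $\textsc{Refine}(c',\varepsilon/4)$.
\end{enumerate}
We set $\varepsilon_\ell=2^{-\ell}\varepsilon_0$ and $X_{\ell+1}=\textsc{Halve}(X_\ell,\varepsilon_\ell)$.

\begin{proposition}\label{prop:halve}
With probability at least $1-5P^{-3}$, the following holds for all $\varepsilon\in\{\varepsilon_0,\varepsilon_1,\dots\}$ and all matrices $X'$. If $\norm{X'-X}\leq\varepsilon$, then $\norm{\textnormal{\textsc{Halve}}(X',\varepsilon)-X}\leq\varepsilon/2$.
\end{proposition}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:local}. Since $\norm{X'-X}\leq\varepsilon$, we have $I\subseteq I_h$ and $I'\subseteq I_c$. If the test \eqref{eq:test} is passed, then $\norm{Z^+-X}\leq3\varepsilon$, and \eqref{eq:local} gives $\norm{Z^+-X}\leq\varepsilon/P$. So the first step never returns a wrong answer.

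\emph{Quiet scales.} Call $\varepsilon$ quiet if no row or column of $X$ has norm in $(P^{-30}\varepsilon,2\varepsilon]$. We claim that the test is passed at every quiet scale.

Rows of $X$ outside $I$ and columns outside $I'$ have norm at most $2\varepsilon$, and hence at most $P^{-30}\varepsilon$. The restriction $X^\circ$ of $X$ to $I\times I'$ is therefore a rank-one matrix with $\norm{X^\circ-X}\leq P^{-29}\varepsilon$. Moreover, $\norm{Z-X^\circ}\leq2\varepsilon$. The matrix $W^\circ=\calP_Z(X^\circ)$ is feasible for the least squares problem. By \eqref{eq:tangent} and $\varepsilon\leq P^{-30}$, it satisfies $\norm{W^\circ-X}\lesssim P^{-29}\varepsilon$. The minimality of $W$ gives
\[
 \norm{\calC(W-W^\circ)}\leq2\norm{\calC(W^\circ-X)}\lesssim P^{-28}\varepsilon.
\]
By \eqref{eq:local}, $\norm{W-W^\circ}\lesssim P^{-19}\varepsilon$. Since $X$ has rank one, $\norm{Z^+-X}\leq2\norm{W-X}\lesssim P^{-19}\varepsilon$. This implies \eqref{eq:test}.

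\emph{The other scales.} The scales that are not quiet form a deterministic set with at most $(\mu+m)(30\log_2P+2)\leq P^2$ elements. Fix one of them. With probability at least $1-4\mu mP^{-6}\geq1-2P^{-5}$, no real or imaginary part of an entry of $X$ lies within $\varepsilon$ of the grid. On this event, every $X'$ with $\norm{X'-X}\leq\varepsilon$ has the same rounding as $X$.

Let $c'$ be the vector that the second step would compute from $X$ itself. It depends only on $X$, $\varepsilon$ and $u$, so it is admissible. Rounding moves $X$ by at most $P^7\varepsilon$, which gives $\dist(c',c)\leq2P^7\varepsilon\leq\frac12$. By Proposition~\ref{prop:refine}, with probability at least $1-P^{-9}$,
\[
 \norm{\textsc{Refine}(c',\varepsilon/4)-X}\leq2P^{-24}\varepsilon+\varepsilon/4\leq\varepsilon/2.
\]
A union bound over these at most $P^2$ scales finishes the proof.
\end{proof}

\subsection{Conclusion}

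\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix one of the three scalings, so that \eqref{eq:norm} holds. The vector $c_0$ depends only on the batch $\Omega_0$, so it is admissible for $\Omega_1$. Propositions~\ref{prop:init} and~\ref{prop:refine} give
\[
 \norm{X_0-X}\leq P^{-31}+\varepsilon_0/2+O(\chi\nu)\leq\varepsilon_0+O(\chi\nu).
\]
Since $\varepsilon_0\leq\eta\leq\eta\norm X$, this proves (i). If $\nu=0$, Proposition~\ref{prop:halve} and induction give $\norm{X_\ell-X}\leq\varepsilon_\ell$ for all $\ell$, which proves (ii). Both statements are preserved when the scaling is undone. The total probability of failure is $O(P^{-3})$, which is less than $\eta$.

Computing $X_\ell$ takes $O((\ell+1)\Lambda)$ calls of IHT with $O(\ell+\Lambda)$ iterations each. It also takes $O(\ell+1)$ least squares problems and singular value decompositions of polynomial size. Since $\Lambda\leq\mu$, the running time is polynomial in $\mu$, $m$ and $\ell$.
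\end{proof}

\section{Proof of Theorem \ref{th:integer}}\label{sec:integer}

Proposition~\ref{prop:init} tolerates gains that differ by polynomial factors. A classical resultant argument shows that, for an integer filter of prime length, half of the gains lie within such a range.

\begin{lem}\label{lem:resultant}
Let $\mu$ be an odd prime, and let $v\in(\Z+\mathrm i\Z)^\mu$ be non-zero with fewer than $\mu$ non-zero entries. Then $\prod_{j\neq0}\abs{\hat v(j)}\geq1$.
\end{lem}

\begin{proof}
The product of the $\hat v(j)$, $j\neq0$, is the resultant of $1+z+\dots+z^{\mu-1}$ and $\sum_{l=0}^{\mu-1}v(l)z^l$. It is therefore a Gaussian integer. The first polynomial is irreducible over $\mathbb Q(\mathrm i)$, because $\mu$ is an odd prime. The second is not a multiple of it, because $v$ is not constant. Hence the resultant is non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:integer}]
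The filter has $s\leq\norm h^2\leq\mu/4$ non-zero entries, and $\abs{\hat h(j)}\leq\norm h_1\leq\norm h^2\leq\mu$. By Lemma~\ref{lem:resultant}, at least $(\mu-1)/2$ frequencies satisfy $\abs{\hat h(j)}\geq1/\mu$.

Rescale $y$ as in Section~\ref{sec:proof}. We may then assume that $\norm c=1$ and that the filter is $\lambda h$, where $\lambda>0$ is unknown and $1\leq\lambda\norm h\leq8$. Put $H_j=\lambda\hat h(j)$. At least $(\mu-1)/2$ frequencies have $\abs{H_j}^2\geq\mu^{-3}$, and all have $\abs{H_j}^2\leq64\mu$. For large $C'$, Proposition~\ref{prop:init} thus applies with $r=m$ and $t=\mu^{-3}$. It yields $c_0$ with $\dist(c_0,c)\leq\frac12$. Write $c=\alpha c_0+c_\perp$.

\emph{A list of candidates.} Let $z_j=g_j^*c_0$ and $\Omega'=\{j\notin\Omega_0:\abs{z_j}\geq1\}$. This set contains each frequency independently with probability $q=\exp(-1)/2$. Compute
\[
 u(l)=\frac1{q\mu}\sum_{j\in\Omega'}\omega^{jl}\frac{Y_j}{z_j}
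 =\alpha\cdot\frac1{q\mu}\sum_{j\in\Omega'}\omega^{jl}H_j+\frac1{q\mu}\sum_{j\in\Omega'}\omega^{jl}\frac{H_jg_j^*c_\perp}{z_j}.
\]
The factor multiplying $\alpha$ depends only on $\Omega'$ and has mean $\lambda h(l)$. By (F1), it is likely that for all $l$ it deviates from this mean by at most $O(\sqrt{\Lambda/\mu}+\Lambda\sqrt s/\mu)=O(\sqrt{\Lambda/\mu})$. Given the partition, $c_0$ and the $z_j$ with $j\notin\Omega_0$, the last term is a centred Gaussian with variance $O(1/\mu)$. Since $\abs\alpha\lambda\geq1/(2\norm h)$ and $\mu\geq C'\norm h^2\Lambda$, it is likely that
\[
 \norm{u-\alpha\lambda h}_\infty\leq\abs\alpha\lambda/10.
\]
In that case $\norm u_\infty\leq9$ as well.

For each $\zeta\in\frac1{100}(\Z+\mathrm i\Z)$ with $\abs\zeta\leq3\sqrt\mu$, round the entries of $\zeta u$ to the nearest Gaussian integers. One of these $\zeta$ is within $\frac1{100}$ of $1/(\alpha\lambda)$, and for it $\norm{\zeta u-h}_\infty\leq\frac1{10}+\frac9{100}<\frac12$. We have thus found a list of $O(\mu)$ vectors that contains $h$.

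\emph{Selecting a candidate.} Choose any non-zero $v$ on the list that has at most $\mu/4$ non-zero entries and for which the linear system $v*(Uc')=y$ has a solution $c'$. The vector $h$ qualifies. Return $v\otimes c'$.

It remains to show that this output is almost surely correct. There are only countably many possible $v$, so we may fix one. By Lemma~\ref{lem:resultant}, $\hat v(j)\neq0$ for $j\neq0$. Let $G$ have rows $g_j^*$, $j\neq0$, and let $x=Gc$. Solvability implies that the vector $\xi=(x_jH_j/\hat v(j))_{j\neq0}$ lies in the range of $G$.

Given $x$, the vector $\xi$ is fixed, and the range of $G$ is spanned by $x$ and $m-1$ independent Gaussian vectors. Since $m<\mu-1$, almost surely $\xi$ lies in this range only if it is a multiple of $x$. As no $x_j$ vanishes, this means that $\hat h(j)=\lambda'\hat v(j)$ for some $\lambda'$ and all $j\neq0$. Then $h-\lambda'v$ is constant and has at most $\mu/2$ non-zero entries, so it is zero. Finally, $G$ is almost surely injective. Hence $c'=\lambda\lambda'c$ and $v\otimes c'=(\lambda h)\otimes c$, which is the desired tensor after the scaling is undone.
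\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} A.~Ahmed and L.~Demanet. Leveraging diversity and sparsity in blind deconvolution. arXiv:1610.06098.

\bibitem{ARR} A.~Ahmed, B.~Recht and J.~Romberg. Blind deconvolution using convex programming. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{BR} S.~Bahmani and J.~Romberg. Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. \emph{Inf. Inference} 5, 2016.

\bibitem{BD} T.~Blumensath and M.~E.~Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 2009.

\bibitem{CLM} T.~T.~Cai, X.~Li and Z.~Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann. Statist.} 44, 2016.

\bibitem{CM} S.~Choudhary and U.~Mitra. Sparse blind deconvolution: what cannot be done. In \emph{Proc. IEEE ISIT}, 2014.

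\bibitem{Fl} A.~Flinth. Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization. \emph{Adv. Comput. Math.} 44, 2018.

\bibitem{FRW} A.~Flinth, I.~Roth and G.~Wunder. Bisparse blind deconvolution through hierarchical sparse recovery. arXiv:2210.11993.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GKS} J.~Geppert, F.~Krahmer and D.~St\"oger. Sparse power factorization: balancing peakiness and sample complexity. arXiv:1804.09097.

\bibitem{LLJB} K.~Lee, Y.~Li, M.~Junge and Y.~Bresler. Blind recovery of sparse signals from subsampled convolution. arXiv:1511.06149.

\bibitem{LWB} K.~Lee, Y.~Wu and Y.~Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{LLSW} X.~Li, S.~Ling, T.~Strohmer and K.~Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. \emph{Appl. Comput. Harmon. Anal.} 47, 2019.

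\bibitem{LS} S.~Ling and T.~Strohmer. Self-calibration and biconvex compressive sensing. \emph{Inverse Problems} 31, 2015.

\bibitem{LL} Y.~M.~Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference} 9, 2020.

\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.

\bibitem{NJS} P.~Netrapalli, P.~Jain and S.~Sanghavi. Phase retrieval using alternating minimization. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{PE} S.~Pinilla and K.~Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{SZ} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. System Sci.} 58, 1999.

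\end{thebibliography}

\end{document}
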